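# LOOKING BY CONTENT BEATS LOOKING BY POSITION: THE SAMPLE COMPLEXITY OF UNKNOWN SUPPORT WHEN EACH INPUT IS READ ONCE, THROUGH FEW BITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attention head passes on only a small part of each input, during training as well as prediction. We determine what this costs when the target depends on an unknown set of $k$ of $D$ tokens. The design is uniform, the noise is Gaussian, $k$ is fixed, and the link lies in a bounded anisotropic Besov ball with smoothness $(s_1,\dots,s_k)$, integrability $p\ge2$ and effective smoothness $\bar s\ge1/4$, $\bar s>1/p$.

The learner has unlimited memory and computation. It makes one pass and extracts $b$ bits from each input, where $b$ lies between a polylogarithm and $D$. Up to logarithmic factors, the number of examples necessary and sufficient for a small risk $\varepsilon^2$ is
$$\varepsilon^{-2}\Big[\varepsilon^{-1/\bar s}+(D/b)^k\prod_{a\le k}\min\big\{b,\,(1+b\,\varepsilon^{-1/s_a}/D)^{1/2}\big\}\Big].$$
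An explicit learner attains this with two layers of heads that attend to token values. For one-pass learners with positional heads, the product is replaced by $\varepsilon^{-1/(2\bar s)}$. Content-based attention can therefore save a polynomial factor, although the relevant positions are the same in every input.

For isotropic smoothness or polylogarithmic $b$, revisiting examples within the same budget gains at most logarithms. We also show that, at $D=n$ and $k\ge2$, every gradient method for a positional head with $O(\log^2D)$ parameters has constant worst-case risk until it has run for order $n^{1-1/k}/\log^3n$ epochs.

## 1 INTRODUCTION

Anonymous (2027), called *the source* below, proves that one positional attention head makes an unknown support almost free. Exact least squares over such heads has risk $n^{-\alpha}$, with $\alpha=2\bar s/(2\bar s+1)$, up to logarithms and a term $\mathrm{polylog}(nD)/n$. Rules affine in the responses pay for all $\binom Dk$ supports.

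The source points out that a direct search over supports makes the same saving. It claims no guarantee for training and no need for content-dependent routing. Three questions remain. Can a learner that sees its inputs only through the head obtain the saving? What is the best way to look at a small part of each input? Does it help to let the content decide where to look?

We keep the source's target class and give the learner a reading budget of $b$ bits per input. For a target risk $\varepsilon^2$, put
$$Q_a=\varepsilon^{-1/s_a},\qquad Q=\prod_aQ_a=\varepsilon^{-1/\bar s},\qquad r=D/b,\qquad \Gamma=\prod_{a\le k}\min\big\{b,(1+Q_a/r)^{1/2}\big\}.\tag{1}$$
Here $Q_a$ is the number of cells needed to resolve direction $a$. Under the assumptions in the abstract, the one-pass sample complexities are, up to logarithms,
$$\underbrace{\varepsilon^{-2}\big(Q+r^k\,\Gamma\big)}_{\text{best reading rule; attained by content heads}}\qquad\text{and}\qquad\underbrace{\varepsilon^{-2}\big(Q+r^k\sqrt Q\big)}_{\text{positional heads}}.$$
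For isotropic smoothness and $r^k\le n$, the corresponding risks are
$$n^{-\alpha}+r^k/n\qquad\text{and}\qquad n^{-\alpha}+(r^k/n)^{4\bar s/(4\bar s+1)}.$$
In that case content heads keep the known-support rate up to $r^k\approx n^{1-\alpha}$. Positional heads keep it only up to the square root of that value.

The reason is that attention can turn a random design into a chosen one. A learner that reads $b$ tokens sees about $b^k$ candidate supports. If it picks them by position, it sees each candidate at a random point of $[0,1]^k$ and must detect a signal spread over $Q$ cells. If it picks the tokens whose values fall in a narrow window, it sees as many candidates, each at a point of its choosing. A direction that is too rough for this can serve as a pointer: the fine digits of its value tell a second layer which tokens to examine.

The main work is to show that no other use of $b$ bits does better. We bound the information in an arbitrary message by that of a tree of selected tokens, and then bound how well a tree can aim at prescribed cells.

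Two restrictions should be noted now. The optimal learner is an explicit algorithm, not gradient descent. The factor $\Gamma$ is proved necessary only for one pass. Section 6 lists the other restrictions.

## 2 RELATED WORK

**Attention as selection.** Edelman et al. (2022) and Sanford et al. (2023) study sparse selection through capacity and representation. Wang et al. (2024) and Zhang et al. (2026) prove convergence of gradient descent on particular selection tasks. Mousavi-Hosseini et al. (2025) obtain a statistical advantage for attention when the relevant positions change with the input. Here the positions never change, and the advantage arises in finding them.

**Learning with limited access.** Cesa-Bianchi et al. (2011) study linear prediction from few attributes per example. Shamir (2014), Steinhardt & Duchi (2015) and Braverman et al. (2016) prove communication or memory bounds for sparse parametric problems. Dagan & Shamir (2018) and Dudeja & Hsu (2024) treat weak interactions of order $k$. These works concern parametric signals, so the choice of where to observe a smooth function does not arise. Nonparametric rates under bit constraints, such as those of Szabó & van Zanten (2020), concern a known support.

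Theorem 5.2 combines the rectangle property of protocols with the level inequality of Kahn et al. (1988), used for communication by Gavinsky et al. (2007). Our main contributions are the reading rule of Theorem 5.1 and its matching bound, Theorem 5.3(i).

**Testing and chaos inequalities.** The exponent $4\bar s/(4\bar s+1)$ is the classical testing exponent (Ingster & Suslina, 2003). Acharya et al. (2022) bound sequential testing under information constraints by operator and trace norms of the channels. We track a histogram for each support instead. Lemma C.2 is a weighted relative of the combinatorial-dimension inequalities of Blei (2001). The induction in Lemma C.3 follows the pattern of Kim & Vu (2000) and Giné et al. (2000). Our allocation of trials across signal heights is Levin's work-investment strategy (see Goldreich, 2017).

## 3 THE TASK AND THE READING BUDGET

Fix $k\ge1$, $p,q\in[1,\infty]$, $s\in(0,\infty)^k$ and $F,F_\infty,\sigma>0$, with $\bar s=(\sum_a1/s_a)^{-1}>1/p$. Let $D\ge2k$. With $\rho=\max_a\lfloor s_a\rfloor+1$, and with differences taken only inside $[0,1]^k$, put
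$$\|g\|_{B^s_{p,q}}=\|g\|_p+\Big\|\Big(2^v\sup_{|h_a|\le2^{-v/s_a}\,\forall a}\|\Delta_h^\rho g\|_p\Big)_{v\ge0}\Big\|_{\ell^q}.$$

**Definition 3.1 (Task).** The class $\mathcal F$ consists of all $f(x)=g(x_S)$ with $S=\{i_1<\dots<i_k\}\subset[D]$, $\|g\|_{B^s_{p,q}}\le F$ and $\|g\|_\infty\le F_\infty$. The $n$ examples are i.i.d., with $x_t$ uniform on $[0,1]^D$ and $y_t\mid x_t\sim N(f(x_t),\sigma^2)$. The risk of a learner is $\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_2^2$.

**Definition 3.2 ($b$-bit learners).** The learner has unlimited memory and computation, an independent random seed, and free access to the labels. It repeatedly chooses an index $t$ and a measurable set $E$, and is told whether $x_t\in E$. It may ask at most $b$ questions about each input. It is *one-pass* if the examples, labels included, arrive in order and it never returns to an earlier input.

Constants $c,C,\varepsilon_0>0$ depend only on the fixed parameters, and $c,C$ may change between occurrences. Throughout, $0<\varepsilon\le\varepsilon_0$ and $\ell=\log(D/\varepsilon)$. We write $X\lesssim_\ell Y$ for $X\le C\ell^CY$, and $\asymp_\ell$ when both directions hold.

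## 4 TWO KINDS OF HEAD

### 4.1 Positional heads

The source's head is
$$h_\theta(x)=kR\sum_i\alpha_i(\theta)\,V(x_ic_i)\in\mathbb R^k,$$
with fixed positional codes $c_i$ and $O(\log^2D)$ parameters $\theta$. The weights $\alpha_i(\theta)$ do not depend on $x$. So the value of the head and all its first derivatives in $\theta$ are $O(\log^2D)$ linear functionals of $x$. Together with the label, they determine the loss and gradient of any network placed after the head.

**Definition 4.1.** A *positional learner of width $b$* makes one pass. It chooses $A_t\in\mathbb R^{b\times D}$ from its seed, its past observations and $y_t$, and then observes $A_tx_t$ exactly.

### 4.2 Content heads

A *content head* has a mask $G\subset[D]$ and a centre $c\in[0,1]$. It returns $(i,x_i)$ for the token $i\in G$ nearest to $c$, and returns nothing if $G$ is empty. This is hard dot-product attention with keys $(x_i,x_i^2)$ and query $(2c,-1)$.

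**Definition 4.2.** A *content learner* makes one pass and reads each input through two layers of content heads. It sets their masks and centres from its seed and past observations. For the second layer it may also use the outputs of the first.

## 5 MAIN RESULTS: THE COST OF SEARCHING BY CONTENT AND BY POSITION

### 5.1 What content heads pay

**Theorem 5.1 (Upper bounds).** *Let $p\ge2$ and $C\ell^{k+3}\le b\le D$. Some content learner, whose rounded head outputs total at most $b$ bits per input, has risk at most $\varepsilon^2$ with*
$$n\lesssim_\ell\varepsilon^{-2}(Q+r^k\Gamma).$$
*Some positional learner of width $b$ has that risk with $n\lesssim_\ell\varepsilon^{-2}(Q+r^k\sqrt Q)$.*

### 5.2 How the heads choose the design

Each factor of $\Gamma$ has three regimes.

- If $Q_a\le r$, the heads scan $bQ_a$ tokens and keep those in one cell. The factor is of order one.
- If $r<Q_a\le bD$, they scan all tokens with a window of length $1/r$. The window holds $Q_a/r$ cells, and testing costs the square root of that number.
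- If $Q_a>bD$, they keep about one token and use its value as a pointer. Keeping one token in place of $b$ costs the factor $b$.

### 5.3 What every reading rule pays

**Theorem 5.2 (Any number of passes).** *For all $n,b\ge1$, every $b$-bit learner has risk at least $c\,(n^{-\alpha}+\min\{1,r^k/n\})$.*

**Theorem 5.3 (One pass).** *Let $\bar s\ge1/4$ and $1\le b\le D$. To have risk at most $\varepsilon^2$:*

*(i) every one-pass $b$-bit learner needs $n\gtrsim_\ell\varepsilon^{-2}(Q+r^k\Gamma)$;*

*(ii) every positional learner of width $b$ needs $n\gtrsim_\ell\varepsilon^{-2}(Q+r^k\sqrt Q)$.*

Both lower-bound theorems hold for every $p$. For $p\ge2$ and $\bar s\ge1/4$, they match the two bounds of Theorem 5.1.

**Corollary 5.4.** *Assume the hypotheses of Theorem 5.1. Suppose that all $s_a$ are equal, or that $b$ is at most a fixed power of $\ell$. Then the sample complexity of $b$-bit learners is $\asymp_\ell\varepsilon^{-2}(Q+r^k)$, with or without the one-pass restriction.*

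*Proof.* Theorem 5.2 gives the lower bound. We always have $\Gamma\le b^k$. If all $Q_a$ are equal, then $\Gamma\le2^{k/2}$ when $Q_a\le r$, and $r^k\Gamma\le2^{k/2}Q$ otherwise. Apply Theorem 5.1. ∎

### 5.4 Why position cannot do the same

Split each token into a leading digit and an offset. Our hard targets combine a parity of $k$ digits with a random phase that varies with the offsets. Evidence for a support accumulates only when its parity is observed repeatedly at nearby offsets.

A content head can use the offsets to decide which digits to report. A linear measurement is the sum of a digit part and an offset part. What it reveals about the digits therefore cannot depend on the offsets.

### 5.5 What training the positional head costs

**Corollary 5.5 (Epochs).** *Suppose a procedure accesses the inputs only by evaluating the source's head and its parameter gradient, at most $T$ times per example. It may use exact arithmetic, any parameters, any order of examples and any downstream network. Its risk is at least*
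$$c\min\Big\{1,\ \frac1n\Big(\frac{D}{T\log^3(nD)}\Big)^k\Big\}.$$

At $D=n$ and $k\ge2$, the source's exact minimiser is consistent. Gradient descent, SGD and Adam on the same architecture have constant worst-case risk for $T\le n^{1-1/k}/\log^3n$.

## 6 WHAT FOLLOWS FOR ATTENTION, AND WHAT DOES NOT

Without a reading budget, a direct search matches attention. With one, and under the stated assumptions, content heads are optimal up to logarithms among all one-pass reading rules. Positional heads can lose a polynomial factor.

All results concern uniform design, fixed $k$ and worst-case risk. We prove no upper bound for $p<2$, and we do not claim that $\Gamma$ is sharp for $\bar s<1/4$. Outside Corollary 5.4, we have not determined whether revisits can reduce $\Gamma$. Theorem 5.3(ii) does not cover positional heads that are reset after seeing part of the current input, although Corollary 5.5 does. The budget applies to each example separately. We do not show that gradient descent finds our masks and centres.

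## A PROOF OF THEOREM 5.1

It suffices to obtain risk $C\varepsilon^2$. "With high probability" means outside an event of probability $e^{-C'\ell}$, where $C'$ is as large as needed. Every union bound has at most $e^{C\ell}$ terms.

We import one approximation result (Suzuki & Nitanda, 2021, Lemma 2; Lemma E.2 of the source). For $p\ge2$ there are powers of two $K_a\asymp Q_a$ such that every admissible $g$ is within $\varepsilon$, in $L^2$, of the space $\mathcal V$ of piecewise polynomials of a fixed coordinate degree on the $K_1\times\dots\times K_k$ grid. Put $K=\prod_aK_a$.

### A.1 Listing the tokens in a window

**Lemma A.1.** *Suppose at most $m$ tokens of a set $G$ have values in a given interval. Then $Cm\ell$ content heads return all of them with high probability.*

*Proof.* Centre each head at the midpoint. Put each token of $G$ in its mask independently with probability $1/(2m)$. A given token of the interval is the only one from the interval in that mask with probability at least $1/(4m)$, and it is then returned. Repeat independently. ∎

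### A.2 The reading rule

Choose powers of two $b_0\asymp b/\ell^{k+3}$, with a small implied constant, and $D_0\in[D,2D)$. Pad the input with empty positions to length $D_0$. Put
$$r_0=D_0/b_0,\qquad L=\{a:K_a>b_0D_0\}.$$

For $a\notin L$, let $R_a=\min\{K_a,r_0\}$. Divide the positions into $r_0/R_a$ groups of size $b_0R_a$, and use the window $[0,1/R_a)$. There are $N=\prod_{a\notin L}r_0/R_a$ tuples of groups.

For $a\in L$, choose powers of two $U_a\le K_a/D_0$ whose product is
$$U=\min\Big\{N,\prod_{a\in L}K_a/D_0\Big\}.$$
Cut $[0,1/D_0)$ into $U_a$ equal intervals. This divides $[0,1/D_0)^L$ into $U$ small boxes.

Split the group tuples into $N/U$ classes of size $U$. In each class, match the tuples bijectively to the small boxes. A candidate support $S'=\{i_1<\dots<i_k\}$ determines a group tuple through $(i_a)_{a\notin L}$, and hence a class and a small box. Let $W_{S'}$ be the product of that box with the windows for $a\notin L$. It is a union of grid cells, and its volume $w$ does not depend on $S'$.

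Fix a class and a shift $\tau\in(\mathbb R/\mathbb Z)^k$. With high probability, two layers reveal $x_{S'}$ for **every** candidate in the class that satisfies $x_{S'}-\tau\in W_{S'}$:

1. For each $a\in L$, the first layer lists the tokens with $x_i-\tau_a\in[0,1/D_0)$. There are at most $C\ell$.
2. Each of the at most $(C\ell)^{|L|}$ resulting tuples lies in a small box and so points to a group tuple. The second layer lists the tokens of those groups that lie in the shifted windows. Every group has at most $Cb_0\ell$ such tokens.

The counts follow from Chernoff's bound. A shifted window consists of at most two intervals, so Lemma A.1 requires $Cb_0\ell^{k+2}$ heads in all. At $O(\ell)$ bits each, they fit the budget.

Define
$$\Theta=\frac{N}{Uw}=r_0^kb_0^{|L|},\qquad K'=Kw.$$
Cycling through the classes, $\Theta$ examples give each candidate one observation in its box on average. The box has $K'$ cells.

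If $U=N$, then $\Theta=K/K'$, so $\Theta\sqrt{K'}\le K$. Otherwise $K'=\prod_{a\notin L}K_a/R_a$, and
$$\Theta\sqrt{K'}=r_0^k\prod_a\min\big\{b_0,\max(1,K_a/r_0)^{1/2}\big\}.$$
In both cases,
$$\Theta\sqrt{K'}\lesssim_\ell Q+r^k\Gamma.\tag{2}$$

For the positional learner, take $L=\emptyset$ and all $R_a=1$. It reads $kb_0$ prescribed tokens per example, and $\Theta\sqrt{K'}=r_0^k\sqrt K$. The rest of the proof is the same for both learners.

### A.3 Finding the relevant tokens

Let $f_{S'}=\mathbb E[f\mid x_{S'}]$. Let $\psi$ be a vector of basis functions for $\mathcal V$ restricted to $W=W_{S'}$, orthonormal for the uniform probability on $W$. Its dimension is at most $CK'$. Put
$$\beta(\tau)=w^{-1}\int_Wf_{S'}(u+\tau)\psi(u)\,du.$$
The vector $w^{-1}y\,\psi(x_{S'}-\tau)\mathbf 1\{x_{S'}-\tau\in W\}$ has mean $\beta(\tau)$ and covariance at most $(F_\infty^2+\sigma^2)w^{-1}I$. So $m\Theta$ examples give, for all candidates at once, unbiased estimates with covariance at most $(C/m)I$. We analyse these estimates, which the learner computes correctly whenever the lists are complete.

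A *trial* for direction $a$ and height $h$ draws $\tau$ uniformly from the grid and $\zeta$ uniformly from $[0,1]$. For each candidate it considers
$$\Delta=\beta(\tau)-\beta(\tau+\zeta e_a).$$
The inner product of two independent estimates of $\Delta$ has mean $|\Delta|^2$ and variance at most $C(|\Delta|^2/m+K'/m^2)$.

Take $m=\lceil C\sqrt{K'}/h^2\rceil$ and the median of $C\ell$ repetitions. Flag the $a$-th token of $S'$ if the median exceeds $h^2/2$. By the Chebyshev and Hoeffding inequalities, with high probability the trial flags whenever $|\Delta|\ge h$ and never flags when $\Delta=0$.

If the token is outside the true support $S$, then $f_{S'}$ does not depend on it, so $\Delta=0$.

Now take $S'=S$, and let $E_a$ integrate out argument $a$. The operator $I-E_a$ is a contraction that preserves $\mathcal V$, so $g-E_ag$ is within $\varepsilon$ of $\mathcal V$. The box $W+\tau$ covers each cell with probability $w$. Jensen's inequality in $\zeta$ therefore gives
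$$\mathbb E|\Delta|^2\ge\|\mathrm{Proj}_{\mathcal V}(g-E_ag)\|_2^2\ge\|g-E_ag\|_2^2-\varepsilon^2.$$

Suppose $\|g-E_ag\|_2\ge2\varepsilon$. Let $h$ range over the $O(\ell)$ values $\varepsilon,2\varepsilon,4\varepsilon,\dots$ up to $2F_\infty$. Since $|\Delta|\le2F_\infty$,
$$3\varepsilon^2\le\mathbb E|\Delta|^2\le\varepsilon^2+\sum_h4h^2\,\mathbb P(|\Delta|\ge h).$$
Hence $\mathbb P(|\Delta|\ge h)\ge c\varepsilon^2/(h^2\ell)$ for some $h$.

Run $C\ell^2h^2/\varepsilon^2$ trials for each $a$ and $h$. This uses $C\ell^4\Theta\sqrt{K'}/\varepsilon^2$ examples. With high probability, the flagged set $\hat S$ is contained in $S$ and contains every $i_a$ with $\|g-E_ag\|_2\ge2\varepsilon$.

### A.4 Estimation and rounding

On that event, $\|f-\mathbb E[f\mid x_{\hat S}]\|_2\le2k\varepsilon$. For each choice of $|\hat S|$ of the $k$ arguments, take the members of $\mathcal V$ that depend only on those arguments, and evaluate them at $x_{\hat S}$. These functions span a space of dimension at most $CQ$ within distance $(2k+1)\varepsilon$ of $f$.

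Read $x_{\hat S}$ on $CQ/\varepsilon^2$ fresh examples. Estimate the coefficients in an orthonormal basis by sample means, and clip the result at $F_\infty$. If $|\hat S|>k$, output zero. The risk is at most $C\varepsilon^2$, failure events included, and (2) gives the sample size.

Finally, all basis functions are $e^{C\ell}$-Lipschitz within the cells of a grid of mesh at least $e^{-C\ell}$. With high probability, the labels are at most $C\sqrt\ell$ in absolute value and no token is within $e^{-C'\ell}$ of a shifted cell boundary. Rounding values to $O(\ell)$ bits therefore preserves every cell assignment and changes every statistic by at most $\varepsilon^3$. The tests and the estimate tolerate this error. ∎

## B PROOFS OF THEOREM 5.2 AND COROLLARY 5.5

### B.1 Three tools

**Lemma B.1 (Level inequality).** *Let $X_0,X_1,\dots,X_D$ be independent. For distinct $j$-subsets $S\subset[D]$, let $u_S(X_0,X_S)$ have modulus at most one and integrate to zero in each $X_i$, $i\in S$. If $\mathbb P(E)\ge e^{-\beta}$ and $\beta\ge2$, then*
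$$\sum_S|\mathbb E[u_S\mid E]|^2\le C\beta^j.$$

*Proof.* Treat real and imaginary parts separately. Martingale differences satisfy $\|\sum_id_i\|_\beta^2\le(\beta-1)\sum_i\|d_i\|_\beta^2$ (Rio, 2009). Group the terms of $Z=\sum_Sc_Su_S$ by their largest index, absorb that variable into $X_0$, and induct on $j$. This gives $\|Z\|_\beta\le\beta^{j/2}\|c\|_2$. For $c_S=\mathbb E[u_S\mid E]$, Hölder's inequality gives $\|c\|_2^2=\mathbb E[Z\mid E]\le e\|Z\|_\beta$. ∎

In a partition with at most $2^b$ atoms, those of probability below $2^{-b}e^{-u}$ have total mass at most $e^{-u}$. So the sum in Lemma B.1 has expectation at most $Cb^j$ over the observed atom.

**Lemma B.2 (Products).** *Let $d\mathbb P_1/d\mathbb P_0=\prod_t(1+v_t)$. Suppose that, outside an event of $\mathbb P_0$-probability $\delta$, all $v_t$ equal orthogonal variables $v_t'$ with $\sum_t\mathbb E_0v_t'^2\le\eta$. Then $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\delta+4\eta^{1/3}$.*

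*Proof.* Assume $\eta^{1/3}\le1/4$. By Markov's inequality, outside probability $\delta+2\eta^{1/3}$ both $|\sum v_t|$ and $\sum v_t^2$ are at most $\eta^{1/3}$. The product is then at least $\exp(\sum v_t-\sum v_t^2)\ge1-2\eta^{1/3}$. Use $\mathrm{TV}=\mathbb E_0(1-d\mathbb P_1/d\mathbb P_0)_+$. ∎

**Lemma B.3 (Exact measurements).** *Suppose the target is $\Lambda$-Lipschitz on $\mathbb R^D$, and let $0<\tau<1$. A learner that makes adaptive exact linear measurements of each input can be simulated from as many unit-norm measurements, each accurate to $\tau^2$. The error in total variation is at most $CnD(1+\Lambda)\tau$.*

*Proof.* By Gram–Schmidt, assume the vectors used on each input are orthonormal. Replace $x_t$ by $x_t+\tau G_t$, with $G_t$ standard Gaussian, and keep $y_t$. Given $G_t$, this shifts the cube and the regression function. It changes the law of an example by at most $CD(1+\Lambda)\tau$.

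Each answer is now $\langle a,x_t\rangle$ plus a fresh $N(0,\tau^2)$ variable, which the simulator can supply. An error of $\tau^2$ in the mean changes the law of an answer by at most $\tau$. There are at most $nD$ answers. ∎

### B.2 The null distribution

Take $k$ consecutive blocks of $\lfloor D/k\rfloor$ positions. From now on, $S$ ranges over supports with one token in each block, and $\operatorname{avg}_S$ is the average over them. There are at least $\max\{2,cD^k\}$ such supports.

Our targets have the form $\lambda\cos(2\pi\vartheta(x))$. They have norm $\lambda/\sqrt2$, and targets with different supports are orthogonal. A learner with risk at most $\lambda^2/16$ therefore identifies the support with probability at least $3/4$. This is impossible if its observations satisfy
$$\operatorname{avg}_S\mathrm{TV}(\mathbb P_S,\mathbb P_0)<1/4\tag{3}$$
for some common law $\mathbb P_0$.

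Under our null, $x$ is uniform and $y$ is independent of $x$, with density
$$\bar p(y)=\int_0^1\phi_\sigma(y-\lambda\cos2\pi\vartheta)\,d\vartheta,$$
where $\phi_\sigma$ is the noise density. The likelihood ratio of one example is
$$\omega(\vartheta,y)=\phi_\sigma(y-\lambda\cos2\pi\vartheta)/\bar p(y).$$

For $\lambda\le1$, this is a probability density in $\vartheta$ on the circle, and its logarithm is Lipschitz with constant $\Lambda=C\lambda(1+|y|)$. Such a density lies between $e^{-\Lambda}$ and $\Lambda/(1-e^{-\Lambda})\le1+\Lambda$. Hence
$$|\omega-1|\le C\lambda(1+|y|).\tag{4}$$

### B.3 Any number of passes

*Proof of Theorem 5.2.* The term $n^{-\alpha}$ is the classical bound for a known support. It follows from Assouad's lemma on $n^{1-\alpha}$ disjoint bumps of height $cn^{-\alpha/2}$, which are admissible by Proposition F.3 of the source.

For the other term, take $f_S=\lambda\cos(2\pi\sum_{i\in S}x_i)$ with $\lambda^2=c\min\{1,r^k/n\}$. For small $c$, these lie in $\mathcal F$. The function $u_S=\omega(\sum_{i\in S}x_i,y)-1$ integrates to zero in each relevant token.

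Let $\Pi$ consist of the seed, the labels and all answers. Under the null and given $\Pi$, the inputs are independent, and each is uniform on the set consistent with its answers. So the likelihood ratio of $\Pi$ is $\prod_t(1+v_{t,S})$, where $v_{t,S}=\mathbb E_0[u_S(x_t,y_t)\mid\Pi]$. For $t\ne t'$, conditional independence gives
$$\mathbb E_0v_{t,S}v_{t',S}=\mathbb E_0\,u_S(x_t,y_t)u_S(x_{t'},y_{t'})=0.$$

Given the seed, the labels and the other inputs, the possible consistent sets for $x_t$ form a partition with at most $2^b$ atoms. Lemma B.1 and (4) give $\sum_S\mathbb E_0v_{t,S}^2\le C\lambda^2b^k$. By Lemma B.2 and concavity,
$$\operatorname{avg}_S\mathrm{TV}\le C(n\lambda^2/r^k)^{1/3}\le1/8$$
for small $c$. This proves (3). ∎

*Proof of Corollary 5.5.* The procedure makes $O(T\log^2D)$ linear measurements per input. The targets $f_S$ have bounded Lipschitz constants. Apply Lemma B.3 with $\tau=c/(nD)$. It gives a simulation with $b=O(T\log^3(nD))$ bits and error below $1/16$, so (3) still holds. ∎

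## C PROOF OF THEOREM 5.3

The term $\varepsilon^{-2}Q$ holds for all estimators. We may assume $n\le e^{C\ell}$, and that $\ell$ is large, by the choice of $\varepsilon_0$. If $\varepsilon>\ell^{-6}$, then $\Gamma,\sqrt Q\lesssim_\ell1$, and Appendix B proves both claims. So assume $\varepsilon\le\ell^{-6}$.

### C.1 A parity with a random local phase

Take an integer $P\asymp\ell$, with a large implied constant. Write
$$x_i=(z_i+o_i)/P,\qquad z_i\in\{0,\dots,P-1\},\quad o_i\in[0,1).$$
The digits $z_i$ and offsets $o_i$ are independent and uniform.

For part (i), put $A=\{a:Q_a>r\}$ and $K_a^*=\min\{Q_a,bD\}$. For part (ii), put $A=[k]$ and $K_a^*=Q_a$. Let $B=[k]\setminus A$.

With a small constant $\kappa$, set $K_a=\lfloor\kappa K_a^*/P\rfloor$ if $a\in A$ and this number is at least $3$. Otherwise set $K_a=1$. Put $K=\prod_aK_a\le Q$ and
$$\Omega=\begin{cases}r^{k-|A|/2}\sqrt K&\text{in (i)},\\ r^k\sqrt K&\text{in (ii)}.\end{cases}$$
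Then $\Omega\gtrsim_\ell r^k\Gamma$ in (i), because $bD/r=b^2$, and $\Omega\gtrsim_\ell r^k\sqrt Q$ in (ii). It suffices to prove (3), with $\lambda=4\varepsilon$, when
$$n\le\varepsilon^{-2}\Omega\,\ell^{-C_0}\tag{5}$$
for a large constant $C_0$.

Divide the torus of offsets into $K_1\times\dots\times K_k$ cells. Let $\mathcal N(c)$ consist of cell $c$ and the cells touching it. Let $\chi_c$ be a product of rescaled smooth cutoffs that equals one on $c$ and is supported in $\mathcal N(c)$. Take it constant in directions with $K_a=1$. Draw independent uniform $\theta_c\in\{0,\dots,P-1\}$, and put
$$f_{S,\theta}=\lambda\cos(2\pi\vartheta),\qquad\vartheta=\sum_{i\in S}x_i+\frac1P\sum_c\theta_c\chi_c(o_S).$$
Averaging over a digit verifies the norm and orthogonality claims of Section B.2. The law $\mathbb P_S$ now includes the average over $\theta$.

**Membership in $\mathcal F$.** For small $\varepsilon_0$, the link satisfies $|\partial^\gamma g|\le C\varepsilon\prod_a(\kappa Q_a)^{\gamma_a}$ for $|\gamma|\le\rho$. Since $\rho>s_a$, its Besov seminorm is at most
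$$C\sum_a\sum_{v\ge0}\varepsilon2^v\min\{1,\kappa^\rho(\varepsilon2^v)^{-\rho/s_a}\}\le C\sum_a\kappa^{s_a}.$$
So every $f_{S,\theta}$ lies in $\mathcal F$ when $\kappa$ and $\varepsilon_0$ are small.

**An exactly centred likelihood ratio.** Let $\omega_P(\vartheta,y)=P^{-1}\sum_{j<P}\omega(\vartheta+j/P,y)$. Expand $\phi_\sigma(y-\lambda\cos2\pi\vartheta)$ to degree $P-1$ in $\lambda$. The polynomial part has the same average on every shifted $P$-point grid as on the circle. Since $\|\phi_\sigma^{(P)}\|_1\le\sigma^{-P}\sqrt{P!}$, the remainder gives
$$\mathbb E_0|\omega-\omega/\omega_P|=\mathbb E_0|\omega_P-1|\le2(\lambda/\sigma)^P.$$
The equality follows by averaging over a digit.

Put $u_{S,\theta}=(\omega/\omega_P-1)\mathbf 1\{|y|\le C\sqrt\ell\}$. Replacing $\omega$ by the density $1+u_{S,\theta}$ changes the law of the whole sample by at most $1/\ell$. We make this replacement.

We have $|u_{S,\theta}|\le\bar\varepsilon:=C\varepsilon\sqrt\ell$. When $o_S$ lies in cell $c$, two further properties hold:

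- $u_{S,\theta}$ depends on $\theta$ only through $\theta_{\mathcal N(c)}$.
- It depends on $(z,\theta_c)$ only through $\sum_{i\in S}z_i+\theta_c\bmod P$, and has mean zero in that residue.

### C.2 Evidence requires repeated cells

In part (i), the *message* from example $t$ is its string of answers.

In part (ii), apply Lemma B.3 with $\tau=e^{-C\ell}$, at a cost of $1/\ell$ in total variation. Since $A_tx_t=A_tz_t/P+A_to_t/P$, the simulator needs only $o_t$ and a rounding of $A_tz_t/P$. That rounding is the message. It has $O(b\ell)$ bits and **does not depend on $o_t$**.

Let $\mathcal G_t$ be generated by the seed and by all offsets, labels and messages up to time $t$. Let $\mathcal G_t^-$ omit the last message. The learner's output is $\mathcal G_n$-measurable, so we bound total variation on $\mathcal G_n$. All expectations below are under the null.

Let $c_{t,S}$ be the cell of $o_{t,S}$, and let $e_{j,S}(z)=\exp(2\pi\mathrm i\,j\sum_{i\in S}z_i/P)$. Define
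$$m_{t,S}=\sum_{j=1}^{P-1}\mathbb E\Big[\big|\mathbb E[e_{j,S}(z_t)\mid\mathcal G_t]\big|^2\,\Big|\,\mathcal G_t^-\Big],\qquad h_{t,S}(c)=\sum_{t'\le t}m_{t',S}\mathbf 1\{c_{t',S}=c\}.$$
Thus $h_{t,S}$ records the information gathered about the parity of $S$ in each cell. We have $m_{t,S}\le P$, and Lemma B.1 gives
$$\operatorname{avg}_S\mathbb E\,m_{t,S}\lesssim_\ell r^{-k}.\tag{6}$$
Norms of functions of cells use counting measure. Put $H=\varepsilon^{-2}\ell^{-5}$.

**Lemma C.1.** *For each $S$,*
$$\mathrm{TV}(\mathbb P_S,\mathbb P_0)\le\mathbb P_0\big(\|h_{n,S}\|_2>H\ \text{or}\ \|h_{n,S}\|_1>H^2\big)+C/\ell.$$

*Proof.* Drop $S$ from the notation and put $v_t(\theta)=\mathbb E[u_\theta(x_t,y_t)\mid\mathcal G_t]$. Fourier expansion modulo $P$, Cauchy–Schwarz and Parseval give
$$|v_t|\le\bar\varepsilon,\qquad\mathbb E[v_t\mid\mathcal G_t^-]=0,\qquad\mathbb E[v_t^2\mid\mathcal G_t^-]\le\bar\varepsilon^2m_t.$$
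Also, $v_t$ has mean zero in $\theta_{c_t}$. The likelihood ratio is
$$\mathbb E_\theta\prod_t(1+v_t(\theta))=\prod_t(1+\bar v_t),$$
where $\bar v_t$ averages $v_t$ over the posterior proportional to $\prod_{t'<t}(1+v_{t'}(\theta))$.

Write $\tilde h_t(c)=\ell+\sum_{c'\in\mathcal N(c)}h_t(c')$. Let $\sum'$ run over $t'\le t$ with $c_{t'}\in\mathcal N(c)$. Outside probability $1/\ell$, for all $t$, $c$ and $\theta$,
$$\Big|{\sum}'v_{t'}(\theta)\Big|\le C\bar\varepsilon\sqrt{\ell\,\tilde h_t(c)},\qquad{\sum}'v_{t'}(\theta)^2\le C\bar\varepsilon^2\tilde h_t(c).\tag{7}$$
This is the martingale Bernstein inequality of Freedman (1975), with a union bound over $t$, $c$, dyadic values of $\tilde h_t(c)$, and the at most $P^{5^k}$ relevant values of $\theta$.

Suppose (7) holds and $\|h_{t-1}\|_2\le H$. Then
$$\delta_t:=C\bar\varepsilon\sqrt{\ell\,\tilde h_{t-1}(c_t)}\le1.$$
Only the factors in $\sum'$ involve $\theta_c$. So, given the other phases, the posterior density of $\theta_{c_t}$ relative to the uniform law is within $\delta_t$ of one. Since $v_t$ has uniform mean zero in that phase, Jensen's inequality gives
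$$\mathbb E[\bar v_t^2\mid\mathcal G_t^-]\le\delta_t^2\bar\varepsilon^2m_t.$$

If (7) holds, $\|h_n\|_2\le H$ and $\|h_n\|_1\le H^2$, these conditional variances sum to at most
$$C\bar\varepsilon^4\ell\big(\|h_n\|_2^2+\ell\|h_n\|_1\big)\le C\ell^{-6}.$$
Stop the martingale just before its predictable variance exceeds this value, and apply Lemma B.2. ∎

### C.3 How well a message can aim

We prove the following estimate. If $g_S\ge0$ are $\mathcal G_{t-1}$-measurable functions of cells with $\|g_S\|_2\le1$, then
$$\operatorname{avg}_S\mathbb E\big[m_{t,S}\,g_S(c_{t,S})\big]\lesssim_\ell1/\Omega.\tag{8}$$

In part (ii), the uniform cell $c_{t,S}$ is independent of $(m_{t,S},g_S)$. The mean of $g_S$ over cells is at most $K^{-1/2}$, so (8) follows from (6).

For part (i), condition on $\mathcal G_{t-1}$ and put $\beta=\lceil b+C\ell\rceil$. Given $\mathcal G_t^-$, the message partitions the digits into at most $2^b$ atoms. Atoms of probability below $e^{-\beta}$ contribute at most $Pe^{-C\ell}\le1/\Omega$ to (8). The next two lemmas handle the rest.

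Write $S=(i_B,i_A)$, and order the directions in $A$. A *tree* is a set of tuples $i_A$ in which every prefix has at most $\beta$ one-step extensions. For weights $\gamma_S\ge0$, define
$$V(\gamma)=\max_{i_B}\ \max_{\text{trees }\mathcal T}\ \sum_{i_A\in\mathcal T}\gamma_{(i_B,i_A)}.$$

**Lemma C.2 (From bits to trees).** *If an event $E$ of the digits has probability at least $e^{-\beta}$, then for $1\le j<P$,*
$$\sum_S\gamma_S\,|\mathbb E[e_{j,S}\mid E]|^2\le C\beta^{|B|}(2+\log\beta)^{|A|}\,V(\gamma).$$

*Proof.* Fix $i_B$. Give a complete tuple the value $\gamma_S$. Give each shorter prefix the sum of the $\beta$ largest values of its children, or of all of them if there are fewer. The root has value at most $V(\gamma)$.

Rank the children of each prefix by decreasing value, and replace every rank above $\beta$ by $\beta$. A child of rank $\nu$ has at most $1/\nu$ of its parent's value. So a support with ranks $(\nu_a)_{a\in A}$ has $\gamma_S\le V(\gamma)/\prod_a\nu_a$.

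Now collect all supports, over all $i_B$, with a given rank vector. Each is determined by its tokens in the directions $B\cup\{a:\nu_a=\beta\}$, because a rank below $\beta$ identifies a child uniquely. Apply Lemma B.1, with the digits of all the other blocks as $X_0$. The squared coefficients of this collection sum to at most $C\beta^{|B|+\#\{a:\nu_a=\beta\}}$.

Summing over rank vectors gives the factor $(1+\sum_{\nu<\beta}1/\nu)^{|A|}$. ∎

**Lemma C.3 (Trees in a fresh input).** *For $\gamma_S=g_S(c_{t,S})$,*
$$\mathbb E\,V(\gamma)\le(C\ell)^{|A|}(\beta D)^{|A|/2}K^{-1/2}.$$

*Proof.* Each token in block $a$ has an independent uniform cell index in $[K_a]$.

We use the self-bounding inequality of Boucheron et al. (2000). If $Z=\max_\varphi\sum_i\varphi_i(X_i)$, with independent $X_i$ and $0\le\varphi_i\le U$, then $\log\mathbb Ee^{Z/U}\le(e-1)\mathbb EZ/U$. Hence $N$ such variables satisfy
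$$\mathbb E\max_{j\le N}Z_j\le2\max_j\mathbb EZ_j+U\log N.\tag{9}$$

For disjoint $I,J\subset A$, define
$$V_{I,J}=\max_{i_B,\,i_J,\,c_J}\ \mathbb E_I\max_{\mathcal T}\sum_{\substack{i_A\in\mathcal T\\ i_A\text{ agrees with }i_J}}g_{(i_B,i_A)}(c_J,c_{i_{A\setminus J}}).$$
In the directions $J$, the token and its cell index are prescribed. The expectation $\mathbb E_I$ averages over all cell indices in the blocks $I$. Thus $V_{I,J}$ depends only on the remaining blocks, and $V_{\emptyset,\emptyset}=V(\gamma)$.

Take a remaining direction $a$, and condition on the other remaining blocks. For fixed $(i_B,i_J,c_J)$, write $\mathbb E_I\max_{\mathcal T}$ as a maximum over maps from the cell indices in $I$ to trees. Then group the sum by its token in block $a$. The result has the form required in (9). Its summands are at most $V_{I,J\cup\{a\}}$, which does not depend on block $a$, and its mean is at most $V_{I\cup\{a\},J}$.

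There are at most $D^kK\le e^{C\ell}$ choices of $(i_B,i_J,c_J)$. Therefore
$$\mathbb EV_{I,J}\le2\,\mathbb EV_{I\cup\{a\},J}+C\ell\,\mathbb EV_{I,J\cup\{a\}}.$$

Iterate until $I\cup J=A$. A tree has at most $\beta^{|I|}$ members that agree with a given $i_J$. Cauchy–Schwarz and $\|g_S\|_2\le1$ then give
$$V_{I,J}\le\prod_{a\in I}(\beta D/K_a)^{1/2}\le(\beta D)^{|A|/2}K^{-1/2}.$$
The last step uses $K_a\le bD\le\beta D$. ∎

Apply Lemma C.2 for each value of the offsets and label, each remaining atom and each $j$. Then average using Lemma C.3. The contribution to (8) is
$$\lesssim_\ell D^{-k}\,b^{|B|}(bD)^{|A|/2}K^{-1/2}=1/\Omega.$$
This proves (8) in part (i).

### C.4 The rate

At each step,
$$\|h_{t,S}\|_2^2-\|h_{t-1,S}\|_2^2\le2m_{t,S}\,h_{t-1,S}(c_{t,S})+Pm_{t,S}.$$
Sum this up to the first time the norm exceeds $H$. Apply (8) with
$$g_S=H^{-1}h_{t-1,S}\,\mathbf 1\{\|h_{t-1,S}\|_2\le H\}.$$
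Together with (6) and Markov's inequality, this gives
$$\operatorname{avg}_S\mathbb P_0\big(\|h_{n,S}\|_2>H\ \text{or}\ \|h_{n,S}\|_1>H^2\big)\lesssim_\ell\frac n{H\Omega}+\frac n{H^2r^k}.$$

Since $\bar s\ge1/4$, we have $\Omega/r^k\le\sqrt Q\le\varepsilon^{-2}$. Under (5), both terms on the right are therefore at most $\ell^{10-C_0}$. The hidden logarithmic factors do not depend on $C_0$. For large $C_0$, Lemma C.1 and the two approximation errors give $\operatorname{avg}_S\mathrm{TV}(\mathbb P_S,\mathbb P_0)\le C/\ell<1/4$. This is (3), which proves both parts of Theorem 5.3. ∎
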